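# Optimal Convergence-Privacy-Fairness Trade-Off in Personalized Federated Regression for Every Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** DP-Ditto is a differentially private method for personalized federated learning (PFL) that chooses its number of aggregation rounds by minimizing a convergence upper bound. This paper determines how far any private protocol can improve on such a trade-off in personalized Bayesian linear regression. There are $N$ clients with $b\le d/2$ records each. The global model has dimension $d$ and norm at most $C$, and $s^2$ measures label noise plus heterogeneity. For a per-client privacy budget $\beta$, let $\Gamma=Nb^2\beta/d^2$. Under stated conditions on these parameters, the optimal excess loss after $T$ rounds is of order

$$
\min\Big\{C^2,\ C^2\big(1+\Theta(\Gamma/T)\big)^{-T}+s^2/\Gamma\Big\}.
$$

The lower bound allows arbitrary uploads, reuse of data and unlimited computation. Privacy alone therefore imposes a geometric convergence rate on a perfectly conditioned problem, and no number of rounds brings the error below $C^2\mathrm e^{-O(\Gamma)}$. We deduce the optimal number of rounds and, for $N\ge d$, the optimal order of performance fairness. The main tool is a Hardy-type inequality that limits how fast the Fisher information of the posterior can grow.

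**Index Terms:** Personalized federated learning, differential privacy, lower bounds, round complexity, fairness.

## I. Introduction

Personalized federated learning (PFL) gives each client its own model while letting it benefit from the data of others. In Ditto [2], federated learning (FL) produces a global model, and personalized learning (PL) fits each client's data with a penalty toward that model. Since uploads can expose training records, Zhao *et al.* [1] perturb them for differential privacy (DP). Their convergence bound for the resulting method, DP-Ditto, has terms that decay geometrically in the number of rounds $T$. It also has a noise term proportional to $C^2T$, where $C$ is the clipping threshold. They balance these terms to select $T$, and tune the penalty for fairness in a Bayesian regression model.

An upper bound for one algorithm does not show which of these effects are unavoidable. The geometric terms could be an artifact of gradient descent: without privacy, one round can simulate any number of rounds, because clients can upload their data. The noise term could be an artifact of a fixed clipping threshold. Known lower bounds for private federated regression [8], [9] settle neither point. They scale with the label noise, and do not become stronger when $T$ is small or $C$ is large.

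This paper shows that the growth in $T$ can be removed, whereas the geometric term cannot. The contributions are as follows.

- We prove a convergence lower bound for every private protocol and every $T$ (Theorem 1). In the amortized sense, a round that spends normalized budget $\Gamma_t$ divides the squared error by at most $1+O(\Gamma_t)$.
- We match this bound with a variant of DP-Ditto whose scale shrinks from round to round (Theorem 2). The dependence on $C^2$ can be damped exponentially in the budget, and no further.
- We transfer both bounds to fairness (Theorem 3) and find the optimal number of rounds (Corollary 1). Reducing the error by a factor $\mathrm e^{\Lambda}$ is impossible when $\Gamma\ll\Lambda$, and takes $\Theta(\lceil\Lambda/\ln(\Gamma/\Lambda)\rceil)$ rounds when $\Gamma\gg\Lambda$.
- For clients with $b\ge d$ records, we show that the limit persists for the global model under additive Gaussian uploads, and that general uploads can break it (Propositions 1 and 2).

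Section II discusses earlier work, and Section III sets up the model. Sections IV and V treat convergence and fairness. Section VI examines the scope of the results, and Section VII concludes. All proofs are in the Appendix.

## II. Related Work

### A. Personalization

Li *et al.* [2] introduced Ditto and analyzed it in the hierarchical Gaussian model used here. Liu *et al.* [4] found the best regularization weight for mean estimation when silos add Gaussian noise. Bietti *et al.* [5] showed that personalization improves privacy-accuracy guarantees. The selection of $T$ by minimizing a convergence bound appears in Wei *et al.* [3] and is extended to PL in [1]. These works analyze specified mechanisms, and do not give lower bounds on rounds.

### B. Privacy

A standard route to private lower bounds is to bound the Fisher information of the transcript uniformly in the parameter, and then apply the van Trees inequality [10]; see [6], [7], [9]. For federated regression, the known bounds [8], [9] correspond to our term $s^2/\Gamma$. We borrow this framework, together with the one-record replacement argument of tracing attacks [11]. Our new step bounds the information in each round by the Fisher information of the *current posterior*.

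The need for interaction under local privacy was raised by Smith *et al.* [12]. Dagan and Feldman [13] proved one-round lower bounds for classification and convex optimization, and asked about few-round protocols. Joseph *et al.* [14] separated models of interaction using problems derived from communication complexity. Auddy *et al.* [15] separated two protocol classes for vertically partitioned regression. We know of no earlier lower bound for private regression that gives the contraction rate simultaneously in $T$, $d$ and $b$.

The closest results on precision concern memory. Sharan *et al.* [16] showed that high accuracy costs additional samples under subquadratic memory. A recent preprint [17] proves that $\Omega(d\log(1/\alpha))$ noiseless samples are needed for accuracy $\alpha$ with $O(d^2)$ bits. Both exploit the smoothing effect of Gaussian projections, as we do. They control density moments or local mass, and do not treat privacy.

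Our Lemma 1 is a weighted relative of velocity averaging [18], with explicit dependence on the dimension. The shrinking scale in our algorithm is an established idea; see [19], [20].

### C. Fairness

Fairness as the variance of losses across clients is studied in [21], [2] and [1]. The analysis in [1] ranges over the weight of one algorithm. Sanyal *et al.* [22] prove lower bounds for a different notion, the accuracy gap of minority subpopulations. Our bound concerns the variance and holds for all protocols.

## III. Framework of PFL

### A. PFL

The global model $\omega\in\mathbb R^d$ satisfies $\|\omega\|\le C$. Client $n$ has the optimal model $u_n$ and a dataset $\mathcal D_n=(X_n,Y_n)$ of $b$ records, where

$$
u_n=\omega+\tau_n,\qquad Y_n=X_nu_n+\nu_n. \tag{1}
$$

Here $\tau_n\sim\mathcal N(0,\zeta^2I_d)$, $\nu_n\sim\mathcal N(0,\sigma^2I_b)$, and $X_n\in\mathbb R^{b\times d}$ has i.i.d. standard Gaussian entries. All of these are independent, with $\sigma>0$ and $\zeta\ge0$.

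In place of the flat prior of [1], [2], we draw $\omega$ independently from the density

$$
\pi(\omega)\propto\big(1-\|\omega\|^2/C^2\big)_+^{\,d}.
$$

Our upper bounds hold for each fixed $\|\omega\|\le C$, so the results are also minimax.

Given a global estimate $\hat\omega$, Ditto in the parametrization of [1] outputs

$$
\varpi_n=\arg\min_w\ \Big(1-\frac\lambda2\Big)\frac{\|X_nw-Y_n\|^2}{b}+\frac\lambda2\|w-\hat\omega\|^2. \tag{2}
$$

As in the fairness calculation of [1], the loss is $L_n=\|\varpi_n-u_n\|^2$. It equals the test error minus $\sigma^2$, so the population problem has condition number one.

Given $(\omega,\mathcal D_n)$, we have $u_n\sim\mathcal N(\mu_n,\zeta^2A_n)$, where

$$
\Xi_n=\sigma^2I+\zeta^2X_nX_n^\top,\quad
\mu_n=\omega+\zeta^2X_n^\top\Xi_n^{-1}(Y_n-X_n\omega),\quad
A_n=\Big(I+\frac{\zeta^2}{\sigma^2}X_n^\top X_n\Big)^{-1}. \tag{3}
$$

The *excess loss* compares a client with one that is told $\omega$:

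$$
\mathcal E_n=\mathbb EL_n-\zeta^2\,\mathbb E\operatorname{tr}A_n .
$$

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $N,\ b,\ d,\ T$ | Numbers of clients, records per client, parameters and rounds |
| $s^2=\sigma^2+d\zeta^2$ | Variance of a label around the global prediction |
| $\beta_{n,t},\ \beta$ | Leakage of one upload, and total budget of a client |
| $\Gamma=Nb^2\beta/d^2$ | Normalized budget |
| $\lesssim,\ \gtrsim,\ \asymp$ | Relations up to positive absolute constants |
| $c_0,c_1,c_2,c_3$ | Positive absolute constants |

### B. Threat Model

As in [1], the server sees every upload and is not trusted. Personalized models remain on the clients and need no protection.

### C. FL With DP

In round $t$, the clients independently draw uploads $Z_{n,t}$ from densities $q_{n,t}(\cdot\mid\mathcal D_n,Z_{<t})$, where $Z_{<t}$ comprises all earlier uploads. The densities are jointly measurable, and are bounded in $\mathcal D_n$ when their other arguments are fixed. This covers all discrete uploads and all uploads with additive Gaussian noise. We condition throughout on any public randomness.

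The output $\varpi_n$ may be any randomized function of $\mathcal D_n$ and the transcript $Z=Z_{\le T}$. The protocol is *$(\epsilon,\delta)$-DP* if

$$
\mathbb P(Z\in S\mid\mathcal D)\le\mathrm e^\epsilon\,\mathbb P(Z\in S\mid\mathcal D')+\delta
$$

for every event $S$ and all collections $\mathcal D,\mathcal D'$ of datasets that differ by replacing one record.

The *leakage* $\beta_{n,t}\in[0,\infty]$ is the supremum, over histories and one-record replacements, of the Kullback–Leibler divergence between the two laws of $Z_{n,t}$. A protocol has *budget* $\beta$ if $\sum_t\beta_{n,t}\le\beta$ for every $n$.

We use the following facts from [23]. A statistic of sensitivity $\Delta s$ with noise $\mathcal N(0,\sigma_u^2I)$ has leakage at most $\Delta s^2/(2\sigma_u^2)$. If these quantities sum to at most $\beta$ for each client, the adaptive protocol is $(\beta+2\sqrt{\beta\ln(1/\delta)},\delta)$-DP. For $\epsilon\le1$ and $0<\delta\le1/4$, it is therefore $(\epsilon,\delta)$-DP whenever

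$$
\beta\le\frac{\epsilon^2}{8\ln(1/\delta)}. \tag{4}
$$

The noise level $\Delta s\sqrt{2T\ln(1/\delta)}/\epsilon$ of [1], when applied to each individual upload, gives a budget of this order.

## IV. Convergence of Privacy-Preserving PFL

This section proves the lower bound and gives an algorithm that attains it.

**Assumption 1.**

- $d\ge16$, $1\le b\le d/2$ and $N\ge2$;
- $0<\epsilon\le1$ and $0\le\delta\le\frac{\epsilon^2}{4}\big(1+NbC^2/s^2\big)^{-2}$.

When $\delta=0$, there is no restriction on $C/s$.

### A. Convergence Analysis

#### 1) Convergence of FL

Consider a bounded statistic $g(x,y)$ of one record. Its mean $\mathbb E\,g(x,x^\top\omega)$ can be very steep near a chosen value of $\omega$. The next lemma shows that it cannot be steep on average under any weight of small Fisher information.

**Lemma 1.** *Let $\mathcal A\subseteq\mathbb R^d$ be an affine subspace of dimension $m\ge9$. Let $\rho\ge0$ be a compactly supported $C^1$ function on $\mathcal A$. Let $g(x,a)$ be measurable and $C^2$ in $a\in\mathbb R$, with $g$, $\partial_ag$ and $\partial_a^2g$ bounded. For $x\sim\mathcal N(0,I_d)$, and with $0/0=0$,*

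$$
\int_{\mathcal A}\rho\,\big\|\mathbb E[x\,\partial_ag(x,x^\top\omega)]\big\|^2\,\mathrm d\omega
\le\frac{450}{m^2}\int_{\mathcal A}\frac{\|\nabla\rho\|^2}{\rho}\,\mathbb E\big[g(x,x^\top\omega)^2\big]\,\mathrm d\omega. \tag{5}
$$

*Proof.* See Appendix A. ∎

No derivative of $g$ appears on the right, so (5) is unaffected as the label noise vanishes. The order $m^{-2}$ is best possible. Indeed, take $\mathcal A=\mathbb R^d$ and let $g$ approach $\operatorname{sign}(a)$. Then (5) becomes, up to an absolute factor, Hardy's inequality $\int\rho/\|\omega\|^2\le(d-2)^{-2}\int\|\nabla\rho\|^2/\rho$, whose constant is sharp.

Since $\rho$ is arbitrary, we can apply (5) to the posterior created by earlier rounds. Define

$$
J_t=\mathbb E\|\nabla_\omega\ln p(\omega\mid Z_{\le t})\|^2,\quad
\Gamma_t=\frac{b^2}{d^2}\sum_n\min\{\epsilon^2,\beta_{n,t}\},\quad
\bar\Gamma=\frac{b^2}{d^2}\sum_n\min\Big\{\epsilon^2,\sum_t\beta_{n,t}\Big\}.
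$$

**Lemma 2.** *Under Assumption 1, every $(\epsilon,\delta)$-DP protocol satisfies*

$$
J_T\lesssim\frac{d^2}{C^2}\min\Big\{\prod_{t=1}^T(1+c_1\Gamma_t),\ 1+\frac{\bar\Gamma C^2}{s^2}\Big\}. \tag{6}
$$

*Proof.* See Appendix B. ∎

#### 2) Convergence of PL

For $c>0$ and $T\ge1$, let

$$
h_c(T)=\min\Big\{C^2,\ C^2\Big(1+\frac{c\,\Gamma}{T}\Big)^{-T}+\frac{s^2}{\Gamma}\Big\}.
$$

**Theorem 1.** *Under Assumption 1, for every $T$-round $(\epsilon,\delta)$-DP protocol and every client $n$,*

$$
\mathcal E_n\ \ge\ \frac{d^2}{4J_T}\ \gtrsim\ \frac{C^2}{\prod_{t=1}^T(1+c_1\Gamma_t)}+\frac{C^2s^2}{s^2+\bar\Gamma C^2}. \tag{7}
$$

*The same bound holds for $\mathbb E\|\hat\omega-\omega\|^2$, for every global estimate $\hat\omega(Z)$. If the protocol has budget $\beta$, then $\mathcal E_n\gtrsim h_{c_1}(T)$.*

*Proof.* See Appendix C. ∎

Three special cases are worth stating.

1. With no assumption on how privacy is accounted for across rounds, $\mathcal E_n\gtrsim C^2(1+c_1Nb^2\epsilon^2/d^2)^{-T}$.
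2. With budget $\beta$ and any number of rounds, $\mathcal E_n\gtrsim C^2\mathrm e^{-c_1\Gamma}$, however small the noise and heterogeneity are.
3. Let $b=1$ and $\delta=0$, and let the users speak once each, in turn. Squared error $\alpha\ll C^2$ then requires $N\gtrsim d^2\epsilon^{-2}\ln(C^2/\alpha)$ users, uniformly as $s\to0$.

### B. Optimization for Convergence

To attain the bound, we tie the scale of each upload to the current uncertainty. For a feature vector $x$, write $\bar x=x\mathbf 1\{\|x\|^2\le9d\}$. The constant $c_0\ge1$ is fixed in Appendix D.

**Algorithm 1: Private Ditto with a shrinking scale**

1. Set $T_0=\min\{T,d,\lfloor\Gamma/(12c_0)\rfloor\}$, $\omega^0=0$ and $r_0=C$. If $T_0\ge1$, form disjoint client groups of sizes $N_t=\lfloor N/(2T_0)\rfloor$ for $t<T_0$, and $N_{T_0}=\lceil N/2\rceil$.
2. For $t=1,\dots,T_0$, let $\kappa_t^2=6(r_{t-1}^2+s^2)$ and do the following.
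   - Each client in group $t$ uploads
     $$Z_{n,t}=\frac1b\sum_{i=1}^b\bar x_i\sin\frac{y_i-x_i^\top\omega^{t-1}}{\kappa_t}+\mathcal N\Big(0,\frac{18d}{\beta b^2}I\Big).$$
   - The server computes the group average $\bar Z_t$. With the known map $\Psi_t(w)=\mathbb E[\bar x\sin((x^\top(w+\tau)+\nu)/\kappa_t)]$, where $x,\tau,\nu$ are as for one record in (1), it sets
     $$\omega^t=\omega^{t-1}+\arg\min_{\|w\|\le r_{t-1}}\|\Psi_t(w)-\bar Z_t\|,\qquad r_t^2=\frac{c_0N(r_{t-1}^2+s^2)}{N_t\Gamma}.$$
3. Let $\hat\omega$ be the projection of $\omega^{T_0}$ onto the ball of radius $C$, and put $c_2=1/(24c_0)$. Each client solves (2), with $\lambda=2\sigma^2/(\sigma^2+b\zeta^2)$ if $h_{c_2}(T)\le d\zeta^2$ and $\lambda=2$ otherwise.

**Theorem 2.** *Suppose that Assumption 1 and (4) hold with $\beta,\delta>0$, and that $\Gamma C^2/s^2\le\mathrm e^d$. Then Algorithm 1 is $(\epsilon,\delta)$-DP, has budget $\beta$, and uses at most $T$ rounds. For every $\|\omega\|\le C$ and every $n$,*

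$$
\big(\mathbb E\|\hat\omega-\omega\|^8\big)^{1/4}\lesssim h_{c_2}(T),\qquad\mathcal E_n\lesssim h_{c_2}(T).
$$

*Proof.* See Appendix D. ∎

Theorems 1 and 2 differ only in absolute constants, including the one that multiplies $\Gamma$. The optimal error does not turn upward in $T$. It levels off after $O(\Gamma)$ rounds, or earlier if it reaches $s^2/\Gamma$.

## V. Fairness Analysis of Privacy-Preserving PFL

### A. Personalized Bayesian Linear Regression With DP

**Definition 1** (cf. [1], [2]). The fairness measure is $R=\mathbb E\operatorname{var}_N(L_n)$, where $\operatorname{var}_N(L_n)=\frac1N\sum_n(L_n-\bar L)^2$ and $\bar L=\frac1N\sum_nL_n$. Smaller values are fairer.

One might hope to obtain fairness by making all clients equally inaccurate. The next theorem rules this out. An error in the global model affects each client through components of $\tau_n$ that nobody observes.

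**Theorem 3.** *Under Assumption 1, every $(\epsilon,\delta)$-DP protocol satisfies*

$$
R\ge\Big(1-\frac1N\Big)\Big(2\zeta^4\,\mathbb E\operatorname{tr}A_1^2+\frac{\zeta^2d^2}{J_T}\Big). \tag{8}
$$

*With budget $\beta$, this gives $R\gtrsim\zeta^2\big(d\zeta^2+h_{c_1}(T)\big)$. Under the conditions of Theorem 2, Algorithm 1 achieves*

$$
R\lesssim(1+d/N)\,\zeta^2\big(d\zeta^2+h_{c_2}(T)\big).
$$

*Proof.* See Appendix E. ∎

### B. Convergence-Privacy-Fairness Trade-Off

For $N\ge d$, one protocol thus matches the lower bounds on loss and fairness simultaneously. Both are limited by rounds and privacy in the same way. Let $T^*(\alpha)$ be the least number of rounds with which an $(\epsilon,\delta)$-DP protocol of budget $\beta$ achieves $\max_n\mathcal E_n\le\alpha$.

**Corollary 1.** *There is an absolute constant $c_3$ with the following property. Assume the conditions of Theorem 2, let $c_3s^2/\Gamma\le\alpha\le C^2/c_3$, and put $\Lambda=\ln(C^2/\alpha)$. Then*

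$$
T^*(\alpha)=\infty\quad\text{if }\Gamma\le\Lambda/c_3,\qquad
T^*(\alpha)\asymp\Big\lceil\frac{\Lambda}{\ln(\Gamma/\Lambda)}\Big\rceil\quad\text{if }\Gamma\ge c_3\Lambda.
$$

*If also $N\ge d$ and $\alpha\ge c_3d\zeta^2>0$, the same conclusions hold for the target $R\le\zeta^2\alpha$.*

*Proof.* See Appendix F. ∎

## VI. Extensions and Scope

#### 1) Large Local Datasets

The fairness analysis of [1] takes $X_n^\top X_n$ to be a positive multiple of the identity, which requires $b\ge d$. Its sensitivity calculation treats an upload as an average of bounded per-record terms. For uploads of that form, our limit on the global model holds for every $b$.

**Proposition 1.** *Let $d\ge16$ and $N\ge2$, and let $b$ be arbitrary. Suppose that*

$$
Z_{n,t}=\sum_{i=1}^b\varphi_{n,t}(x_i,y_i;Z_{<t})+\mathcal N(0,v_{n,t}I).
$$

*Assume that, for each history, the range of $\varphi_{n,t}$ has squared diameter at most $2v_{n,t}\beta'_{n,t}$, where $\sum_t\beta'_{n,t}\le\beta$. Put $k=\lceil b/\lfloor d/2\rfloor\rceil$ and $\delta_0=\frac14(1+2NbC^2/\sigma^2)^{-2}$. If $8k\beta\ln(1/\delta_0)\le1$, then every $\hat\omega(Z)$ satisfies*

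$$
\mathbb E\|\hat\omega-\omega\|^2\gtrsim C^2(1+4c_1\Gamma/T)^{-T}.
$$

*Proof.* See Appendix G. ∎

For $b\ge d$, the condition says, up to the logarithm, that the privacy error $\sigma^2/\Gamma$ exceeds the sampling error $\sigma^2d/(Nb)$. Some restriction on the uploads is necessary in this regime.

**Proposition 2.** *Let $b\ge d$, $\zeta=0$, $\epsilon\le1$ and $k=\lfloor\sqrt{N\epsilon^2/d}\rfloor\ge1$. There is a one-round $(\epsilon,0)$-DP protocol with*

$$
\limsup_{\sigma\to0}\mathbb E\|\hat\omega-\omega\|^2\le4dC^2\big(4^{-k}+k\mathrm e^{-k/25}\big).
$$

*Proof.* See Appendix G. ∎

This decays faster than any power of $N$. For $b\le d/2$, Theorem 1 instead forces a one-round error of order at least $C^2/N$.

#### 2) What Is Not Proved

The matching upper bound concerns protocols with a budget as in (4). For general $(\epsilon,\delta)$-DP protocols, the lower bound allows a contraction of order $Nb^2\epsilon^2/d^2$ per round. This exceeds the contraction of Algorithm 1 by a factor of order $T\ln(1/\delta)$.

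We do not treat $\epsilon>1$. Also, when $b<d$, the local losses are strongly convex in population but not empirically. Theorem 1 therefore limits the statistical task that DP-Ditto addresses. It is not a lower bound on empirical optimization error under Assumption 1 of [1].

## VII. Conclusion

We have characterized how the loss and fairness of private personalized regression depend on the number of rounds. A better algorithm removes the noise term that grows with $T$. The geometric convergence term, and a floor of $C^2\mathrm e^{-\Theta(\Gamma)}$, are consequences of privacy itself. The sharp rate for protocols whose privacy does not follow from composition remains open, as does the extension to nonlinear models.

## Appendix

### A. Proof of Lemma 1

**Step 1: An inequality on the sphere.** Let $\theta,\theta'$ be independent and uniform on the unit sphere of $\mathbb R^m$, and put $\gamma=\theta^\top\theta'$. Let $f(\theta,a)$ have the same regularity as $g$. For $w\in\mathbb R^m$, define

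$$
u(\theta)=f(\theta,\theta^\top w),\quad v(\theta)=\partial_af(\theta,\theta^\top w),\quad U_k=\mathbb E[u\,\theta^{\otimes k}],\quad V_k=\mathbb E[v\,\theta^{\otimes k}].
$$

Tensor norms are Euclidean. Put $a_k=\int\rho\|V_k\|^2\,\mathrm dw$ and $\mathcal J=\int(\|\nabla\rho\|^2/\rho)\,\mathbb Eu^2\,\mathrm dw$. We claim that

$$
a_0\le81\mathcal J/m,\qquad a_1\le340\mathcal J/m^2. \tag{9}
$$

Consider the vector fields

$$
B_k(w)=\mathbb E\big[u(\theta)v(\theta')\gamma^k(\theta-\gamma\theta')\big].
$$

The gradient of $v(\theta')$ in $w$ is parallel to $\theta'$, and hence orthogonal to $\theta-\gamma\theta'$. Since $\nabla u(\theta)=v(\theta)\theta$,

$$
\operatorname{div}B_k=\mathbb E[v(\theta)v(\theta')\gamma^k(1-\gamma^2)]=\|V_k\|^2-\|V_{k+2}\|^2. \tag{10}
$$

For a unit vector $z$,

$$
\langle B_k,z\rangle=\langle U_{k+1},V_k\otimes z\rangle-\langle U_{k+1}\otimes z,V_{k+2}\rangle. \tag{11}
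$$

Let $M_j=\mathbb E|\gamma|^j$. We use three bounds on the tensors $U_j$.

- In general, $\|U_j\|^2=\mathbb E[u(\theta)u(\theta')\gamma^j]\le M_j\mathbb Eu^2$.
- By Cauchy–Schwarz, $\|U_1\|^2\le\mathbb Eu^2/m$.
- For $k=1$, the identity matrix in place of $U_2$ makes (11) vanish, so we may replace $U_2$ by its traceless part $U_2^\circ$. A traceless symmetric $S$ has $\mathbb E(\theta^\top S\theta)^2=2\|S\|^2/(m(m+2))$. Hence $\|U_2^\circ\|^2\le2\mathbb Eu^2/m^2$.

It follows that

$$
\|B_k\|\le\chi_k(\mathbb Eu^2)^{1/2}(\|V_k\|+\|V_{k+2}\|). \tag{12}
$$

Here $\chi_0=m^{-1/2}$ and $\chi_1=\sqrt2/m$. For $k\ge2$, we take $\chi_k=M_k^{1/2}$ if $k$ is even and $\chi_k=M_{k+1}^{1/2}$ if $k$ is odd.

We have $M_2=1/m$ and $M_4\le3/m^2$. For $m\ge9$,

$$
\frac{M_{j+2}}{M_j}=\frac{j+1}{j+m}\le\frac{j+1}{j+9}\le\Big(\frac{j+3}{j+7}\Big)^2.
$$

Therefore

$$
\sum_{l\ge0}M_{j+2l}^{1/2}\le M_j^{1/2}\sum_{l\ge0}\frac{(j+3)(j+5)}{(j+2l+3)(j+2l+5)}=\frac{j+5}{2}M_j^{1/2}.
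$$

This gives $\sum_{k\text{ even}}\chi_k\le4.5/\sqrt m$ and $\sum_{k\text{ odd}}\chi_k\le(\sqrt2+4.5\sqrt3)/m\le9.21/m$.

Fix a parity, and let $a^*$ be the supremum of $a_k$ over that parity. Since $v$ is bounded and $M_k\to0$, we have $a^*<\infty$ and $a_k\to0$. Integration by parts in (10), followed by (12) and Cauchy–Schwarz, yields

$$
|a_k-a_{k+2}|=\Big|\int\langle\nabla\rho,B_k\rangle\Big|\le2\chi_k\sqrt{\mathcal Ja^*}.
$$

Summing over that parity gives $a^*\le4\mathcal J(\sum_k\chi_k)^2$, which proves (9). By summing over coordinates, (9) also holds for vector-valued $f$.

**Step 2: Gaussian features.** Write $\mathcal A=\omega'+K$, where $K$ is a linear subspace and $\omega'\perp K$. Write $\omega=\omega'+w$ and $x=r\theta+x'$. Here $\theta$ is uniform on the unit sphere of $K$, $r^2$ is chi-squared with $m$ degrees of freedom, and $x'$ is standard Gaussian on $K^\perp$. These are independent. Define

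$$
f_1(\theta,a)=\mathbb E_{r,x'}\,g(x,ra+x'^\top\omega'),\qquad
f_0(\theta,a)=\mathbb E_{r,x'}\Big[\frac{x'}r\,g(x,ra+x'^\top\omega')\Big].
$$

The $K$-component of $\mathbb E[x\,\partial_ag]$ is $V_1$ for $f_1$. Its $K^\perp$-component is $V_0$ for $f_0$.

Jensen's inequality gives $f_1^2\le\mathbb E_{r,x'}g^2$. Cauchy–Schwarz in each unit direction, with $\mathbb Er^{-2}=1/(m-2)$, gives $\|f_0\|^2\le\mathbb E_{r,x'}g^2/(m-2)$. Thus (5) follows from (9), since $340/m^2+81/(m(m-2))\le450/m^2$. ∎

### B. Proof of Lemma 2

**Step 1: Scores.** The joint density of $(\omega,Z_{\le t})$ is $\pi\prod_n\Phi_{n,t}$, where

$$
\Phi_{n,t}(\omega)=\int\prod_{r\le t}q_{n,r}(Z_{n,r}\mid\mathcal D_n,Z_{<r})\,p(\mathcal D_n\mid\omega)\,\mathrm d\mathcal D_n .
$$

Each $\Phi_{n,t}$ is $C^1$, because the product is bounded in $\mathcal D_n$ and $\sigma>0$. Put

$$
H_n=\nabla_\omega\ln p(\mathcal D_n\mid\omega)=X_n^\top\Xi_n^{-1}(Y_n-X_n\omega),\qquad
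G_{n,t}=\nabla\ln\Phi_{n,t}=\mathbb E[H_n\mid\omega,Z_{\le t}],
$$

with $G_{n,t}=0$ where $\Phi_{n,t}=0$.

Given $(\omega,Z_{<r})$, the datasets are independent. The increments $G_{n,r}-G_{n,r-1}$ are therefore conditionally centered and independent across $n$. Hence

$$
J_t=J_0+\sum_nI_{n,t},\qquad I_{n,t}=\mathbb E\|G_{n,t}\|^2. \tag{13}
$$

Since $\|\omega\|^2/C^2\sim\operatorname{Beta}(d/2,d+1)$, direct integration gives $J_0=3d^3/((d-1)C^2)\le4d^2/C^2$.

Given $X_n$, the vector $H_n$ is centered Gaussian. Its covariance has trace at most $\min\{\|X_n\|_F^2/\sigma^2,\,b/\zeta^2\}$, so $\mathbb E\|H_n\|^4\lesssim(bd/s^2)^2$.

Set

$$
\delta'=4\delta/\epsilon\le\epsilon,\qquad B^2=\delta'^{-1/2}\,bd/s^2,\qquad\Delta=\delta'^{1/2}\,b^{3/2}d/s^2.
$$

If $\delta=0$, take $B=\infty$ and $\Delta=0$, and omit all terms with a factor $\delta$ or $\delta'$. By Assumption 1,

$$
N\Delta\le d^2/C^2,\qquad\delta B^2+\mathbb E\|H_n\|^4/B^2\lesssim\Delta. \tag{14}
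$$

Let $\bar G_{n,t}=G_{n,t}\mathbf 1\{\|G_{n,t}\|\le B\}$. By Jensen's inequality and (14), $I_{n,t}\le\mathbb E\|\bar G_{n,t}\|^2+O(\Delta)$.

**Step 2: The score of one record.** Fix a client $n$ and a record $i$. Let $\mathcal D_{-i}=(X_{-i},Y_{-i})$ be its other records. The space $K=\ker X_{-i}$ has dimension $m=d-b+1\ge d/2+1\ge9$ almost surely.

Given $(\omega,\mathcal D_{-i})$ and $x_i=x$, the label $y_i$ is Gaussian with mean $x^\top\omega+o(x)$ and some variance $v(x)$. Here

$$
o(x)=\zeta^2x^\top X_{-i}^\top(\sigma^2I+\zeta^2X_{-i}X_{-i}^\top)^{-1}(Y_{-i}-X_{-i}\omega).
$$

Both $o$ and $v$ are unchanged when $\omega$ moves along $K$. The $K$-component of $\tau_n$ is unobserved, so $v(x)\ge\sigma^2+\zeta^2\|P_Kx\|^2$, where $P_K$ is the orthogonal projection onto $K$.

The Gaussian conditioning formula gives $H_n=\sum_iH_{n,i}$, with

$$
H_{n,i}=x_i\,\frac{y_i-x_i^\top\omega-o(x_i)}{v(x_i)}.
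$$

This vector is centered given $(\omega,\mathcal D_{-i})$. Moreover,

$$
\mathbb E[H_{n,i}H_{n,i}^\top\mid\omega,\mathcal D_{-i}]=\mathbb E_x\frac{xx^\top}{v(x)}\preceq\min\Big\{\frac1{\sigma^2},\frac1{(m-2)\zeta^2}\Big\}I\preceq\frac8{s^2}I. \tag{15}
$$

**Step 3: A bounded likelihood-ratio martingale.** Let $\mathbb P^i$ be the law under which the data are generated as before, but client $n$ runs the protocol with record $i$ replaced by $(0,0)$. Let $q_r$ and $q_r'$ be its round-$r$ densities with the true and the replaced record. Let $\mathcal F_t$ be generated by $\omega$, all data, and $Z_{\le t}$.

Put $\ell_t=\prod_{r\le t}q_r/q_r'$, evaluated at the uploads. Let $\varsigma$ be the first $t$ with $\ell_t\notin[\mathrm e^{-2\epsilon},\mathrm e^{2\epsilon}]$.

Condition on $\mathcal F_0$. The event $S$ that this first exit occurs and is upward satisfies

$$
\mathrm e^{2\epsilon}\,\mathbb P^i(S)\le\mathbb P(S)\le\mathrm e^\epsilon\,\mathbb P^i(S)+\delta.
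$$

Both probabilities are thus at most $\delta/(1-\mathrm e^{-\epsilon})\le2\delta/\epsilon$. Downward exits are symmetric, so

$$
\mathbb P(\varsigma\le T\mid\mathcal F_0)\le\delta',\qquad\mathbb P^i(\varsigma\le T\mid\mathcal F_0)\le\delta'. \tag{16}
$$

Define

$$
\eta_r=(\ell_r-\ell_{r-1})\mathbf 1\{\varsigma>r\},\qquad\bar\eta_r=\mathbb E^i[\eta_r\mid\mathcal F_{r-1}],\qquad\xi_r=\eta_r-\bar\eta_r.
$$

These depend only on $(\mathcal D_n,Z_{<r},Z_{n,r})$. We have $|\eta_r|\le8\epsilon$ and $\eta_r^2\le4\mathrm e^4(\sqrt{q_r/q_r'}-1)^2$. Since $\int(\sqrt{q_r}-\sqrt{q_r'})^2$ is at most the Kullback–Leibler divergence,

$$
\mathbb E^i[\xi_r^2\mid\mathcal F_{r-1}]\le4\mathrm e^4\min\{\epsilon^2,\beta_{n,r}\}. \tag{17}
$$

A change of measure in round $r$ shows that

$$
\bar\eta_r=\mathbf 1\{\varsigma\ge r\}\,\ell_{r-1}\big[\mathbb P^i(\varsigma=r\mid\mathcal F_{r-1})-\mathbb P(\varsigma=r\mid\mathcal F_{r-1})\big].
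$$

By (16), $\mathbb E^i[\sum_r|\bar\eta_r|\mid\mathcal F_0]\le(1+\mathrm e^2)\delta'$.

The partial sums $S_t=\sum_{r\le t}\eta_r=\ell_{\min\{t,\varsigma-1\}}-1$ satisfy $|S_t|\le7\epsilon$. The identity $\sum_r\eta_r^2=S_T^2-2\sum_rS_{r-1}\eta_r$ then gives $\sum_r\mathbb E^i\eta_r^2\lesssim\epsilon^2+\epsilon\delta'\lesssim\epsilon^2$. Together with (17),

$$
\sum_r\mathbb E^i\xi_r^2\lesssim\min\Big\{\epsilon^2,\sum_r\beta_{n,r}\Big\}. \tag{18}
$$

Let $Q$ be $\mathcal F_t$-measurable, with $|Q|\le\bar Q$ for an integrable $\mathcal F_0$-measurable $\bar Q$. On $\{\varsigma>t\}$, the restrictions to $\mathcal F_t$ satisfy $\mathrm d\mathbb P=\ell_t\,\mathrm d\mathbb P^i$. Therefore

$$
\mathbb EQ-\mathbb E^i\Big[Q\Big(1+\sum_{r\le t}\xi_r\Big)\Big]
=\mathbb E[Q;\varsigma\le t]-\mathbb E^i[Q\ell_{\varsigma-1};\varsigma\le t]+\mathbb E^i\Big[Q\sum_{r\le t}\bar\eta_r\Big]. \tag{19}
$$

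The right side is at most $17\delta'\,\mathbb E\bar Q$ in absolute value.

**Step 4: Reduction to increments.** Let $\mathcal H_r$ be generated by $(\omega,\mathcal D_{-i},Z_{\le r})$, and put

$$
W_{i,r}=\mathbb E^i[\xi_rH_{n,i}\mid\mathcal H_r].
$$

Under $\mathbb P^i$, record $i$ is independent of the transcript given $(\omega,\mathcal D_{-i})$. Hence $\mathbb E^i[H_{n,i}\mid\mathcal H_t]=0$, and $\mathbb E^i[\xi_rH_{n,i}\mid\mathcal H_t]=W_{i,r}$ for $t\ge r$.

Also $\mathbb E^i[W_{i,r}\mid\mathcal H_{r-1}]=0$, because $\xi_r$ is centered given $\mathcal F_{r-1}$. The vectors $W_{i,r}$ are thus orthogonal in $r$.

Apply (19) to $Q=\langle\bar G_{n,t},H_{n,i}\rangle$ and sum over $i$. By (15), the total error is at most $17\delta'Bb\sqrt{8d}/s\lesssim\Delta$. We obtain

$$
\mathbb E\|\bar G_{n,t}\|^2=\sum_i\mathbb E\langle\bar G_{n,t},H_{n,i}\rangle
\le O(\Delta)+\sum_i\big(\mathbb E^i\|\bar G_{n,t}\|^2\big)^{1/2}\Big(\sum_{r\le t}\mathbb E^i\|W_{i,r}\|^2\Big)^{1/2}.
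$$

Privacy, applied conditionally on $\mathcal F_0$, gives $\mathbb E^i\|\bar G_{n,t}\|^2\le\mathrm e\,I_{n,t}+\delta B^2$. Since $I_{n,t}$ is finite, the AM–GM inequality yields

$$
I_{n,t}\lesssim\Delta+b^2\max_i\sum_{r\le t}\mathbb E^i\|W_{i,r}\|^2. \tag{20}
$$

**Step 5: Application of Lemma 1.** Under $\mathbb P^i$, the joint density of $(\omega,\mathcal D_{-i},Z_{<r},Z_{n,r})$ is

$$
\rho(\omega)\,p(\mathcal D_{-i}\mid\omega)\prod_{j\le r}q_j',\qquad\text{where }\rho=\pi\prod_{n'\ne n}\Phi_{n',r-1}.
$$

Fix $(\mathcal D_{-i},Z_{<r},Z_{n,r})$ and a translate $\mathcal A$ of $K$. Every factor except $\rho$ is constant for $\omega\in\mathcal A$, and $\rho$ is $C^1$ with compact support.

Let $g(x,a)$ be the mean of $\xi_r$ when $x_i=x$ and $y_i\sim\mathcal N(a+o(x),v(x))$. Since $\xi_r$ is bounded and $v\ge\sigma^2$, the function $g$ meets the hypotheses of Lemma 1. Differentiating the Gaussian density, and using Jensen's inequality, gives

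$$
W_{i,r}=\mathbb E_x[x\,\partial_ag(x,x^\top\omega)],\qquad\mathbb E_x\,g(x,x^\top\omega)^2\le\mathbb E^i[\xi_r^2\mid\mathcal H_r].
$$

Apply Lemma 1 on $\mathcal A$, and integrate over the translates and the fixed variables. As $\nabla\ln\rho$ is $\mathcal F_{r-1}$-measurable, (17) gives

$$
\mathbb E^i\|W_{i,r}\|^2\le\frac{450}{m^2}\,\mathbb E^i\big[\|\nabla\ln\rho\|^2\xi_r^2\big]
\lesssim\frac{\min\{\epsilon^2,\beta_{n,r}\}}{d^2}\,\mathbb E^i\|\nabla\ln\rho\|^2. \tag{21}
$$

The law $\mathbb P^i$ arises from a protocol with the same $\Phi_{n',t}$ for $n'\ne n$. The orthogonality and fourth-moment bounds of Step 1 therefore hold for those clients under $\mathbb P^i$.

Truncating at $B$, and using privacy and (14), gives $\mathbb E^i\|G_{n',r-1}\|^2\le\mathrm e\,I_{n',r-1}+O(\Delta)$. Consequently,

$$
\mathbb E^i\|\nabla\ln\rho\|^2=J_0+\sum_{n'\ne n}\mathbb E^i\|G_{n',r-1}\|^2\lesssim J_{r-1}+N\Delta. \tag{22}
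$$

**Step 6: The recursion.** Put $\tilde J_t=J_t+N\Delta$. Combining (13), (14) and (20)–(22) gives absolute constants $c,c_1$ such that, for all $0\le t\le T$,

$$
\tilde J_t\le\frac{cd^2}{C^2}+c_1\sum_{r=1}^t\Gamma_r\tilde J_{r-1}.
$$

By induction, $\tilde J_T\le(cd^2/C^2)\prod_t(1+c_1\Gamma_t)$. This is the first bound in (6).

For the second, (15) and Cauchy–Schwarz give $\mathbb E^i\|W_{i,r}\|^2\le(8/s^2)\,\mathbb E^i\xi_r^2$. Then (13), (14), (18) and (20) give $J_T\lesssim d^2/C^2+d^2\bar\Gamma/s^2$. ∎

### C. Proof of Theorem 1

We may assume that $\mathbb E\|\varpi_n\|^2<\infty$, and we condition on the independent randomness used in the output. Let $P_n$ be the orthogonal projection onto $\ker X_n$, which has dimension $d-b$.

The joint density of $(\omega,\mathcal D_n,Z)$ equals $\rho=\pi\prod_{n'\ne n}\Phi_{n',T}$ times a factor that is constant along $\ker X_n$. Integration by parts on each translate of $\ker X_n$ gives

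$$
\mathbb E\langle P_n(\varpi_n-\omega),\nabla\ln\rho\rangle=d-b.
$$

The orthogonality in (13) gives $\mathbb E\|\nabla\ln\rho\|^2\le J_T$. By (3), $P_n\mu_n=P_n\omega$. Cauchy–Schwarz now yields

$$
\mathbb E\|P_n(\varpi_n-\mu_n)\|^2\ge\frac{(d-b)^2}{J_T}\ge\frac{d^2}{4J_T}. \tag{23}
$$

The transcript depends on $u_n$ only through the data, so $\mathcal E_n=\mathbb E\|\varpi_n-\mu_n\|^2$. With Lemma 2, this proves (7). The same integration by parts on all of $\mathbb R^d$, with the full joint density, gives $\mathbb E\|\hat\omega-\omega\|^2\ge d^2/J_T$.

Under budget $\beta$, we have $\bar\Gamma\le\Gamma$ and $\sum_t\Gamma_t\le\Gamma$. By AM–GM, $\prod_t(1+c_1\Gamma_t)\le(1+c_1\Gamma/T)^T$. The last term of (7) is at least $\frac12\min\{C^2,s^2/\Gamma\}$. Hence $d^2/J_T\gtrsim h_{c_1}(T)$. ∎

### D. Proof of Theorem 2

Since $T_0\le\Gamma\le N/4$, the groups exist and satisfy $N_t\ge N/(4T_0)$. Each client makes at most one upload, of sensitivity at most $6\sqrt d/b$. Its leakage is at most $\beta$, and (4) gives privacy.

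**Step 1: One round.** Condition on the past, and suppose that $w=\omega-\omega^{t-1}$ satisfies $\|w\|\le r_{t-1}$.

Take any $\|w'\|\le r_{t-1}$ and any unit vector $z$. The residual $y'=x^\top(w'+\tau)+\nu$ satisfies

$$
\mathbb E[(z^\top x)^2y'^2]\le3\|w'\|^2+(d+2)\zeta^2+\sigma^2\le\kappa_t^2/2.
$$

Also $\mathbb E[(z^\top x)^2;\|x\|^2>9d]\le(d+2)/(9d)\le1/4$. Using $\cos a\ge1-a^2/2$, we get

$$
z^\top\nabla\Psi_t(w')z=\frac1{\kappa_t}\mathbb E\Big[(z^\top\bar x)^2\cos\frac{y'}{\kappa_t}\Big]\ge\frac1{2\kappa_t}.
$$

Thus $\Psi_t$ is strongly monotone on the ball. The definition of $\omega^t$ then gives

$$
\|\omega^t-\omega\|\le4\kappa_t\|\bar Z_t-\Psi_t(w)\|. \tag{24}
$$

The centered variable $z^\top(Z_{n,t}-\Psi_t(w))$ is a sum of three sub-Gaussian terms.

- The privacy noise has variance $18d/(\beta b^2)$.
- The sampling error given $\tau_n$ has variance proxy $O(1/b)$, since each summand is bounded by $|z^\top x_i|$.
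- The conditional mean is a $(1/\kappa_t)$-Lipschitz function of $\tau_n$. By Gaussian concentration, its fluctuation has variance proxy $\zeta^2/\kappa_t^2\le1/(6d)$.

Each proxy is $O(d/(\beta b^2))$. Average over the $N_t$ independent clients, and take a union bound over a $1/2$-net of the sphere with at most $5^d$ points [24]. With probability at least $1-\mathrm e^{-5d}$,

$$
\|\bar Z_t-\Psi_t(w)\|^2\lesssim\frac{d^2}{\beta b^2N_t}=\frac N{N_t\Gamma}.
$$

By (24), a sufficiently large absolute $c_0$ ensures $\|\omega^t-\omega\|\le r_t$ on this event.

**Step 2: All rounds.** If $T_0=0$, then $c_2\Gamma<1/2$. In that case $h_{c_2}(T)\gtrsim C^2$, and the moment bound is immediate.

Otherwise, put $a=4c_0T_0/\Gamma\le1/3$. By induction, $r_t^2\le a^tC^2+s^2$ for $t<T_0$. The last round gives

$$
r_{T_0}^2\le a^{T_0}C^2+4c_0s^2/\Gamma.
$$

There are three cases.

- If $T_0=T$, then $1/a\ge1+1/(2a)$ gives $a^{T}\le(1+c_2\Gamma/T)^{-T}$.
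- If $T_0=\lfloor\Gamma/(12c_0)\rfloor$, then $T_0\ge c_2\Gamma$, so $a^{T_0}\le\mathrm e^{-c_2\Gamma}\le(1+c_2\Gamma/T)^{-T}$.
- If $T_0=d$, then $a^{T_0}C^2\le\mathrm e^{-d}C^2\le s^2/\Gamma$.

The error $\|\hat\omega-\omega\|$ never exceeds $2C$. The failure event therefore contributes at most $d\mathrm e^{-5d}(2C)^8\lesssim(s^2/\Gamma)^4$ to its eighth moment. This proves the first claim.

**Step 3: Personalization.** Write $\mathbf e=\hat\omega-\omega$ and $h=h_{c_2}(T)$. If $h\le d\zeta^2$, solving (2) gives $\varpi_n=\mu_n+A_n\mathbf e$. Since $0\preceq A_n\preceq I$, we have $\mathcal E_n\le\mathbb E\|\mathbf e\|^2\lesssim h$. Otherwise $\varpi_n=\hat\omega$, and $\mathcal E_n\le2\mathbb E\|\mathbf e\|^2+2d\zeta^2\lesssim h$. ∎

### E. Proof of Theorem 3

**Lower bound.** Condition on $\omega$, all data, the transcript and all outputs. The vectors $u_n$ remain independent, with laws $\mathcal N(\mu_n,\zeta^2A_n)$. The losses are therefore conditionally independent, with conditional variances

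$$
2\zeta^4\operatorname{tr}A_n^2+4\zeta^2(\varpi_n-\mu_n)^\top A_n(\varpi_n-\mu_n).
$$

For independent variables, the expectation of $\operatorname{var}_N$ is at least $1-1/N$ times their average variance. Since $A_n\succeq P_n$, inequality (23) gives (8). Finally, $\operatorname{tr}A_n^2\ge d-b\ge d/2$, and $d^2/J_T\gtrsim h_{c_1}(T)$ under budget $\beta$.

**Upper bound.** Keep the notation $\mathbf e$ and $h$. Since $\mathbf e$ depends on the data, we bound the terms involving it uniformly over its direction.

If $h>d\zeta^2$, then $L_n=\|\mathbf e-\tau_n\|^2$, and

$$
\operatorname{var}_N(L_n)\le2\operatorname{var}_N(\|\tau_n\|^2)+8\|\mathbf e\|^2\Big\|\frac1N\sum_n\tau_n\tau_n^\top\Big\|_{\mathrm{op}}.
$$

The first term has mean at most $4d\zeta^4$. The operator norm has $L^2$ norm $O(\zeta^2(1+d/N))$ [24]. Cauchy–Schwarz and Theorem 2 finish this case.

If $h\le d\zeta^2$, put $\vartheta_n=u_n-\mu_n$ and $\tilde A_n=A_n^2-\mathbb EA_n^2$. Up to a term common to all clients,

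$$
L_n=\|\vartheta_n\|^2-2\langle A_n\mathbf e,\vartheta_n\rangle+\mathbf e^\top\tilde A_n\mathbf e .
$$

It suffices to bound the contribution of each term to $R$.

By eigenvalue interlacing, replacing one row of $X_n$ changes each of $\operatorname{tr}A_n$ and $\operatorname{tr}A_n^2$ by at most $1$. By McDiarmid's inequality, both are sub-Gaussian about their means with proxy $O(b)$. The first term is therefore i.i.d. across clients with variance $O(d\zeta^4)$.

Given $\omega$, the data and $Z$, the vector $\vartheta_n$ is centered with covariance at most $\zeta^2I$. The second term therefore has second moment at most $4\zeta^2\mathbb E\|\mathbf e\|^2\lesssim\zeta^2h$.

For the third term, fix a unit vector $z$. The law of $A_n$ is rotation invariant, and $0\preceq A_n\preceq I$. By concentration on the sphere [24], $z^\top A_n^2z-\operatorname{tr}A_n^2/d$ is sub-Gaussian with proxy $O(1/d)$. By the concentration of the trace, so is $z^\top\tilde A_nz$.

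Let $\Theta=\sup_{\|z\|=1}\frac1N\sum_n(z^\top\tilde A_nz)^2$. Take a $1/4$-net of the sphere with at most $9^d$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. Applying this to $\sum_na_n\tilde A_n$ for unit $a\in\mathbb R^N$ shows that $\Theta$ is at most four times the corresponding maximum over the net.

Bernstein's inequality and a union bound give $\Theta\lesssim(N+d+y)/(Nd)$ with probability at least $1-\mathrm e^{-y}$, for every $y>0$. Hence

$$
\mathbb E\operatorname{var}_N(\mathbf e^\top\tilde A_n\mathbf e)\le\big(\mathbb E\|\mathbf e\|^8\,\mathbb E\Theta^2\big)^{1/2}\lesssim\frac{h^2(1+d/N)}d\le\zeta^2h(1+d/N).
$$

Adding the three contributions proves the bound. ∎

### F. Proof of Corollary 1

Take $c_3$ large, and put $g=\Gamma/\Lambda$. By Theorem 1, reaching the target requires $T\ge1$ and

$$
T\ln(1+c_1\Gamma/T)\ge\Lambda-O(1)\ge\Lambda/2.
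$$

The left side is at most $c_1\Gamma$, which proves the first claim.

Now let $g\ge c_3$ and $x=T/\Lambda$. Since $\ln(1+1/x)\le x^{-1/2}$,

$$
\tfrac12\le x\ln(1+c_1g/x)\le x\ln(1+c_1g)+\sqrt x.
$$

Hence $x\gtrsim1/\ln g$, which is the lower bound on $T^*$.

Conversely, take $T=\lceil4\Lambda/\ln g\rceil$. The function $T\ln(1+c_2\Gamma/T)$ increases with $T$. At this value it is at least $(4\Lambda/\ln g)\ln(c_2g/4)\ge2\Lambda$. Theorem 2 gives

$$
\mathcal E_n\lesssim C^2\mathrm e^{-2\Lambda}+s^2/\Gamma\le2\alpha/c_3,
$$

so $\mathcal E_n\le\alpha$ for large $c_3$. The fairness statement follows by the same argument from Theorem 3, using $d\zeta^2\le\alpha/c_3$. ∎

### G. Proofs of Propositions 1 and 2

**Proposition 1.** Condition on $\tau_1,\dots,\tau_N$, which are independent of $\omega$. The shifted records $(x_i,y_i-x_i^\top\tau_n)$ follow (1) with $\zeta=0$, and the shifts can be absorbed into $\varphi_{n,t}$.

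Split each client into $k$ virtual clients with $b'=\lceil b/k\rceil\le d/2$ records each, padding with unused independent records. Then $kb'\le2b$. Each virtual client uploads its partial sum with noise of variance $v_{n,t}/k$. Summing these uploads reproduces the original transcript.

The virtual protocol has budget $k\beta$, and it is $(1,\delta_0)$-DP by (4). It satisfies Assumption 1 with $s=\sigma$. Its normalized budget is

$$
\frac{(kN)\,b'^2\,(k\beta)}{d^2}\le4\Gamma.
$$

Apply Theorem 1 and average over $\tau_1,\dots,\tau_N$. ∎

**Proposition 2.** Each client computes its least-squares estimate $\hat u_n$. Since $b\ge d$, this tends to $\omega$ almost surely as $\sigma\to0$.

For each coordinate $j$, assign each of the first $k$ binary digits of $(\omega_j+C)/(2C)$ to a separate group of $\lfloor N/(dk)\rfloor\ge k/(2\epsilon^2)$ clients. Each client computes that digit from $\hat u_n$. It reports the digit with probability $\mathrm e^\epsilon/(1+\mathrm e^\epsilon)\ge1/2+\epsilon/5$, and the opposite bit otherwise. This is $(\epsilon,0)$-DP.

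Since $\omega$ has a density, all computed digits are correct with probability tending to one as $\sigma\to0$. By Hoeffding's inequality, each majority vote then fails with probability at most $\mathrm e^{-k/25}$. A coordinate has error at most $2C\,2^{-k}$ if all its votes succeed, and at most $2C$ otherwise. Summing over coordinates proves the claim. ∎
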